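# The Expressive Power of Rule Elimination in Prioritized Logic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the semantics of Zhang and Foo, a prioritized logic program is evaluated by repeatedly eliminating sets of less preferred rules that the remaining rules defeat. We ask how much this procedure can decide, and show that it adds exactly two quantifier alternations to answer set programming. For propositional programs, answer set checking is $\Sigma^p_3$-complete, while entailment and uniqueness of the answer set or of the reduct are $\Pi^p_3$-complete. This holds even if the priorities are linear and the underlying program has only two answer sets. For finite programs with function symbols, entailment is $\Pi^1_3$-complete, and the classes definable with auxiliary predicates are exactly the $\Sigma^1_3$ classes. One such program, with a single preference, has a unique answer set if and only if every set of natural numbers is constructible. For normal programs whose predicate dependency graph has no odd cycle, one alternation is lost: entailment and uniqueness of the answer set are $\Pi^p_2$-complete in the propositional case and $\Pi^1_2$-complete with function symbols.

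## 1 Introduction

Priorities are added to a logic program in order to choose among its answer sets. In the approach of Zhang and Foo (1997), the choice is made by deleting rules. A set of less preferred rules may be deleted if every answer set of the remaining program defeats all of them. Zhang (2002) studied when this procedure leaves a unique answer set and when it can be carried out piecewise, allowing programs with function symbols.

The test for deletion has an unusual feature. It refers to the answer sets of a *different* program, which may have answer sets that the original lacks. These take no part in the result, but they can veto a deletion. In this paper we ask what choices can be programmed through such vetoes. The closest earlier results concern updates evaluated through prioritized programs, for which Zhang (2001) reports that model checking is coNP-complete and inference is $\Pi^p_2$-complete. The general semantics turns out to be stronger.

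First, we show that the sets of rules which may be deleted can be made to form any coNP family containing the empty set or, with function symbols, any such $\Pi^1_1$ family. The procedure searches for a maximal member of the family. This places it at the third level of the polynomial and analytical hierarchies. In particular, whether one preference settles the choice between two explicitly given answer sets can be changed by forcing.

Second, we show that odd cycles through negation account for exactly one of these levels. Without them, the absence of a possible deletion has a certificate. The complexity of entailment is summarized below. Each entry is a completeness result, and only the first column was known (Marek and Truszczyński 1991; Marek et al. 1994; Schlipf 1995).

| | no priorities | priorities, normal programs without odd cycles | priorities, all programs |
|---|---|---|---|
| propositional | coNP | $\Pi^p_2$ | $\Pi^p_3$ |
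| function symbols | $\Pi^1_1$ | $\Pi^1_2$ | $\Pi^1_3$ |

Section 2 recalls the semantics and proves some basic properties. Section 3 gives the main construction. Sections 4 and 5 apply it to propositional programs and to programs with function symbols. Section 6 treats programs without odd cycles, and Section 7 closes with a discussion of related work.

## 2 Prioritized Logic Programs

We use the answer set semantics of Gelfond and Lifschitz (1991). For a ground rule $r$, the sets $pos(r)$ and $neg(r)$ consist of the body literals without and with *not*. The Gelfond–Lifschitz transformation of $Q$ by $S$ is written $Q^S$. A program is *normal* if it has no classical negation and no empty heads. Our upper bounds in Sections 4 and 5 hold for all extended programs, and all programs that we construct are normal. In these, $\leftarrow B$ abbreviates $f\leftarrow B,\ not\ f$ with a fresh atom $f$.

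We use the Splitting Set Theorem of Lifschitz and Turner (1994) in the following form. Let $Q$ be a ground normal program. Let $H$ be a set of atoms containing every atom of every rule whose head is in $H$. Then the answer sets of $Q$ are the sets $V\cup V'$, where $V$ is an answer set of the rules with heads in $H$, and $V'$ is an answer set of the other rules after the atoms of $H$ have been evaluated according to $V$.

A *prioritized logic program* (PLP) is a pair $\mathcal P=(\Pi,<)$, where $\Pi$ is a finite program and $<$ is a strict partial ordering of its rules. We identify rules with their names, and $r<r'$ means that $r$ is preferred to $r'$. A PLP is *propositional* if all its predicates have arity zero. A *first-order* PLP may contain variables and function symbols. It stands for its ground instantiation, in which $r_1<r_2$ holds if $r_1,r_2$ are instances of two rules so related. As in Zhang (2002), this relation is required to be a strict partial ordering.

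Every ascending sequence of ground rules is finite. Indeed, call the set of given rules of which $r$ is an instance the *type* of $r$. There are finitely many types, and the ordering depends only on types. Two rules of the same type in an ascending sequence would therefore give $r<r$.

For a set $R$ of rules, we write $r<R$ if $r<r'$ for all $r'\in R$.

**Definition 1.** A set $S$ of literals *defeats* $r$ if $neg(r)\cap S\neq\emptyset$. A program *defeats* $r$ if it has an answer set and all its answer sets defeat $r$. A non-empty set $R\subseteq Q$ is *dispensable* in $Q$ if $Q-R$ defeats every rule of $R$. A rule $r\in Q$ is *active* in $Q$ if $r<R$ for some $R$ dispensable in $Q$.

**Definition 2** (Zhang and Foo 1997; Zhang 2002). A set $R$ is *eliminable* from $Q\subseteq\Pi$ if

- (a) $R$ is dispensable in $Q$ and $r<R$ for some $r\in Q$, and
- (b) no rule of $R$ is active in $Q$.

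The program $Q$ is *final* if no set is eliminable from it. A *reduct chain* is a sequence $\Pi=Q_0,Q_1,\dots$ in which each term arises from the previous one by deleting an eliminable set, and which is infinite or ends in a final program. Its intersection is a *reduct* of $\mathcal P$. The *answer sets* of $\mathcal P$ are the answer sets of its reducts. The PLP *entails* a literal if all its answer sets contain that literal.

**Proposition 1.** *Let $Q\subseteq\Pi$.*

1. *$Q$ is final if and only if no rule is active in $Q$.*
2. *If $R$ is dispensable in $Q$, then the answer sets of $Q-R$ are the answer sets of $Q$ that defeat every rule of $R$.*
3. *Let $Q$ be normal, let $S$ be an answer set of $Q$, and let $R$ be the set of rules of $Q$ defeated by $S$. Then $S$ is the only answer set of $Q-R$.*

*Proof.* (1) If some set is eliminable, then some rule is active by (a). Conversely, take a $<$-maximal active rule $r$ and a dispensable $R$ with $r<R$. No rule of $R$ is active, so $R$ is eliminable.

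(2) If $S$ defeats every rule of $R$, then $Q^S=(Q-R)^S$. Every answer set of $Q-R$ is such a set $S$.

(3) Put $Q'=Q-R$. As in (2), $S$ is an answer set of $Q'$. Let $S'$ be any answer set of $Q'$. Since $S$ defeats no rule of $Q'$, we have $Q'^{S'}\subseteq Q'^{S}$, and so $S'\subseteq S$. Then $S'$ defeats no rule of $Q'$ either. The two transformations are thus equal, and $S'=S$. ∎

Part 2 is essentially Proposition 1 of Zhang (2002). It shows that the reduct of a *finite* chain has an answer set exactly when $\Pi$ has one, and that its answer sets are the answer sets of $\Pi$ which defeat all deleted rules.

The next two examples show the effects that we shall exploit. They also show that Theorems 2, 4 and 5 of Zhang (2002) need additional hypotheses. We do not use those theorems.

**Example 1.** Let $\Pi$ consist of

> $N_0: top\leftarrow$,  $\quad N_1: p\leftarrow not\ a$,  $\quad N_2: q\leftarrow not\ b$,
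>
> $a\leftarrow not\ b$,  $\quad b\leftarrow not\ a$,  $\quad\leftarrow not\ p,\ not\ q$.

Its answer sets are $\{top,a,q\}$ and $\{top,b,p\}$. Deleting $N_1$ leaves only the first, deleting $N_2$ leaves only the second, and deleting both leaves none. With $N_0<N_1$ and $N_0<N_2$ there are therefore two reducts, although $N_1$ and $N_2$ are not mutually defeasible in Zhang's sense.

With $N_0<N_1$ alone, only the first answer set survives. If the last rule is split off, the new answer set $\{top,b\}$ vetoes the deletion of $N_1$, and both original answer sets survive.

Our first-order programs have the constant $0$ and one unary function symbol $s$, so their ground terms can be identified with the natural numbers $\mathbb N$.

**Example 2.** Let $N_0<N_1$ in the program

> $N_0: top\leftarrow$,  $\quad N_1: p(x)\leftarrow not\ d(x)$,  $\quad d(x)\leftarrow not\ p(x)$,
>
> $later(x)\leftarrow d(x)$,  $\quad later(x)\leftarrow later(s(x))$,  $\quad fin\leftarrow not\ later(x)$,  $\quad\leftarrow not\ fin$.

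The last four rules say that $d$ is finite. After the instances of $N_1$ for $x\in R$ are deleted, the answer sets correspond to the finite supersets of $R$. Hence every step deletes finitely many instances, and a further step is always possible. Every reduct chain is infinite, and no reduct has an answer set, although $\Pi$ has infinitely many.

## 3 Realizing Families of Eliminable Rules

Fix an index set $I$ and atoms $p_i,d_i,out_i$ for $i\in I$. In the first-order case $I=\mathbb N\times\mathbb N$, and $p,d,out$ are binary predicates. Our construction combines two programs. One supplies the answer sets, and the other supplies the vetoes.

**Definition 3.** A *generator* is a normal program $G$. For an answer set $M$ of $G$, put $D(M)=\{i\mid d_i\in M\}$. A *tester* is a normal program $T$ in which no $out_i$ is a head. Put
$$\mathcal F(T)=\{R\subseteq I\mid T\cup\{out_i\leftarrow\ \mid i\in R\}\text{ has no answer set}\}.$$
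A set $R$ is *admissible* if $R\in\mathcal F(T)$ and $R\subseteq D(M)$ for some answer set $M$ of $G$.

The program $\Pi(G,T)$ consists of the rules of $G$ with $gen$ added to each body, the rules of $T$ with $test$ added to each body, and the following rules, for $i\in I$:

> $N_0: top\leftarrow$,  $\quad gen\leftarrow not\ test$,  $\quad test\leftarrow not\ gen$,
>
> $w_i: p_i\leftarrow not\ d_i$,  $\quad out_i\leftarrow not\ p_i,\ not\ d_i$,  $\quad\leftarrow gen,\ out_i$.

We assume that $G$ and $T$ have no predicate in common, and that they share only $d$ and $out$, respectively, with the displayed rules.

Write $W(R)=\{w_i\mid i\in R\}$, $W=W(I)$ and $\Pi_R=\Pi(G,T)-W(R)$. The *basic ordering* consists of the pairs $N_0<w_i$. In the first-order case it is a single preference between two rules. For an answer set $M$ of $G$, put
$$\widehat M=\{top,gen\}\cup M\cup\{p_i\mid i\notin D(M)\}.$$

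**Lemma 1.** *The answer sets of $\Pi_R$ that contain $gen$ are the sets $\widehat M$ with $R\subseteq D(M)$. An answer set without $gen$ exists if and only if $R\notin\mathcal F(T)$, and it contains no $d_i$.*

*Proof.* We apply the Splitting Set Theorem repeatedly. Exactly one of $gen$ and $test$ holds.

If $gen$ holds, the rules of $T$ are inapplicable, and the atoms of $G$ form an arbitrary answer set $M$ of $G$. Then $p_i$ holds iff $i\notin R\cup D(M)$, so $out_i$ holds iff $i\in R-D(M)$. The constraint requires $R\subseteq D(M)$.

If $test$ holds, the rules of $G$ are inapplicable, so no $d_i$ holds. Then $p_i$ holds iff $i\notin R$, and $out_i$ holds iff $i\in R$. What remains is $T$ with these facts. ∎

**Theorem 1 (Realization Theorem).** *Suppose that $\emptyset$ is admissible.*

1. *The answer sets of $\Pi(G,T)$ are the sets $\widehat M$, for $M$ an answer set of $G$.*
2. *For $R\subsetneq R'\subseteq I$, the set $W(R'-R)$ is dispensable in $\Pi_R$ if and only if $R'$ is admissible.*
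3. *Under the basic ordering, the reduct chains are the sequences $\Pi_{R_0},\Pi_{R_1},\dots$, where $\emptyset=R_0\subsetneq R_1\subsetneq\cdots$ are admissible and the sequence is infinite or ends in a maximal admissible set.*

*Proof.* Part 1 is Lemma 1 with $R=\emptyset$.

For part 2, apply Lemma 1 to $\Pi_{R'}$. If $R'\notin\mathcal F(T)$, then some answer set defeats no $w_i$. If $R'\in\mathcal F(T)$, then every answer set defeats all of $W(R')$, and an answer set exists exactly when $R'$ is admissible.

Under the basic ordering, condition (a) admits exactly the dispensable subsets of $W$, and no $w_i$ is active. This gives part 3. ∎

Now we encode a statement $\Phi=\exists X\,\forall Y\,\psi(X,Y)$, where $X$ and $Y$ range over the subsets of a set $K$. Either $K=\{0,\dots,n-1\}$ with $n\geq1$ and $I=\{0,\dots,4\}\times K$, or $K=\mathbb N$ and $I=\mathbb N\times\mathbb N$. Put
$$C_j=\{2j,2j+1\}\times K,\qquad [X]_j=(\{2j\}\times X)\cup(\{2j+1\}\times(K-X)).$$
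For fixed $j$, distinct sets $[X]_j$ are incomparable under inclusion. Let $*=(4,0)$ and $R_X=\{*\}\cup[X]_0$. The family $\mathcal F_\psi$ consists of

- the empty set,
- all sets $R_X$, and
- all sets $R_X\cup[Y]_1$ such that $\psi(X,Y)$ is false, which we call *refutations*.

Let $G_2$ be the generator

> $\rho: m_0\leftarrow not\ m_1$,  $\quad m_1\leftarrow not\ m_0$,
>
> $d_i\leftarrow m_0\ \ (i\in I)$,  $\quad d_i\leftarrow m_1\ \ (i\in\{*\}\cup C_0)$.

For $K=\mathbb N$ it can be written with finitely many rules. It has two answer sets, $M_0\ni m_0$ and $M_1\ni m_1$, with $D(M_0)=I$ and $D(M_1)=\{*\}\cup C_0$.

**Lemma 2.** *Let $\mathcal F(T)=\mathcal F_\psi$. Then $\Pi(G_2,T)$ has exactly the answer sets $\widehat M_0$ and $\widehat M_1$. Under the basic ordering, every reduct chain has at most two steps, $\widehat M_0$ is an answer set of the PLP, and $\widehat M_1$ is one if and only if $\Phi$ is true.*

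*Proof.* Since $D(M_0)=I$, the admissible sets are the members of $\mathcal F_\psi$. No four of them form a strictly increasing sequence. By Theorem 1, chains have at most two steps, and the reducts are the programs $\Pi_R$ with $R$ maximal in $\mathcal F_\psi$.

By Lemma 1, $\widehat M_0$ is an answer set of every reduct. The set $\widehat M_1$ is an answer set of the reduct $\Pi_R$ iff $R\subseteq\{*\}\cup C_0$, that is, iff $R=R_X$ for some $X$. Finally, $R_X$ is maximal iff $\psi(X,Y)$ holds for all $Y$. ∎

Definition 2 allows any eliminable set to be deleted. Lemma 2 remains true if only inclusion-maximal eliminable sets may be deleted, since the chain then reaches a maximal member of $\mathcal F_\psi$ in one step. It is also unaffected by any convention about infinite chains.

## 4 Propositional Programs

**Theorem 2.** *For propositional PLPs, deciding whether a given set is an answer set is $\Sigma^p_3$-complete. Deciding entailment, uniqueness of the answer set, and uniqueness of the reduct are each $\Pi^p_3$-complete.*

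*All four problems remain hard when $<$ is linear and $\Pi$ is a normal program with exactly two answer sets, both supplied with the input. The first three also remain hard for such programs when all preferences have the form $N_0<r$ for one fact $N_0$.*

*Proof. Membership.* Dispensability is the conjunction of an NP condition and a coNP condition. Hence being active is in $\Sigma^p_2$. By Definition 2 and Proposition 1(1), being eliminable and being final are in $\Pi^p_2$. A reduct chain has at most $|\Pi|$ steps, so recognizing one is in $\Pi^p_2$.

By guessing one or two chains, with answer sets of their reducts where needed, we see that the following are in $\Sigma^p_3$: $S$ is an answer set; some answer set omits a given literal; there are two different answer sets; there are two different reducts. A reduct always exists. An answer set exists iff $\Pi$ has one, which is in NP. The upper bounds follow.

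*Hardness for the basic ordering.* Let $\Phi=\exists X\forall Y\exists Z\,\varphi$ be a quantified Boolean formula, and put $\psi=\exists Z\,\varphi$. By conjoining a new $X$-variable to $\varphi$, we may assume that $\psi$ is false for at least one pair $(X,Y)$. By padding, we may assume that $X$ and $Y$ have the same number $n$ of variables.

Construct a Boolean circuit with inputs $R\subseteq I$ and $Z$ that accepts in exactly two cases:

- $R$ has none of the forms $\emptyset$, $R_X$, $R_X\cup[Y]_1$;
- $R=R_X\cup[Y]_1$ and $\varphi(X,Y,Z)$ holds.

The tester $T$ guesses $Z$ by rules $z\leftarrow not\ z'$ and $z'\leftarrow not\ z$. It evaluates the circuit gate by gate, reading $R$ from the atoms $out_i$, and has a constraint requiring acceptance. It can be built in polynomial time, and $\mathcal F(T)=\mathcal F_\psi$.

Put $\Pi=\Pi(G_2,T)$. By Lemma 2, the following are equivalent: $\Phi$ is true; $\widehat M_1$ is an answer set; $m_0$ is not entailed; the answer set is not unique.

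*Hardness for a linear ordering.* Keep $\Pi$, and write $\rho$ also for the copy of $\rho$ in $\Pi$. Order the rules as follows: first $N_0$, then all other rules outside $W\cup\{\rho\}$, then $\rho$, then $w_*$, and then the rest of $W$. We use the following observation.

> (†) If some subset of $W$ is dispensable in $Q$, then all rules of $Q-W$ are active. So $Q$ is not final, and every set eliminable from $Q$ is contained in $W$.

By Theorem 1(2), the subsets of $W$ dispensable in $\Pi$ are the sets $W(R)$ with $\emptyset\neq R\in\mathcal F_\psi$. They all contain $w_*$, so no rule of $W$ is active in $\Pi$. By (†), these sets are exactly the possible first deletions.

If $R$ is a refutation, then $\widehat M_0$ is the only answer set of $\Pi_R$. By Proposition 1(2), it remains the only one for the rest of the chain. A refutation exists, so $\widehat M_0$ is an answer set of the PLP.

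Suppose that $\Phi$ is false. Then no $R_X$ is maximal in $\mathcal F_\psi$. By (†) and Theorem 1(2), a chain that reaches $\Pi_{R_X}$ next reaches $\Pi_R$ for a refutation $R$. So $\widehat M_0$ is the only answer set.

Suppose that $\psi(X,Y)$ holds for some $X$ and all $Y$. Then no subset of $W$ is dispensable in $\Pi_{R_X}$, so $\rho$ is not active there. Lemma 1, applied to the generator $G_2-\{\rho\}$, shows that $\widehat M_1$ is the only answer set of $\Pi_{R_X}-\{\rho\}$. It defeats $\rho$. Hence $\{\rho\}$ is eliminable, and any continuation of this chain yields the answer set $\widehat M_1$. The four equivalences above therefore hold again.

It remains to count reducts. Let $Q$ be a reduct with answer set $S$. Every rule of $\Pi-Q$ is defeated by $S$. No rule of $Q$ is defeated by $S$, since otherwise Proposition 1(3) would give a dispensable set and make $N_0$ active. Thus $Q$ is determined by $S$, and by Proposition 1(3) it has no other answer set. Reducts and answer sets correspond one to one, so the reduct is unique iff $\Phi$ is false. ∎

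Entailment for disjunctive programs is in $\Pi^p_2$ (Eiter and Gottlob 1995a). Hence, unless the polynomial hierarchy collapses, no polynomial-time translation of PLPs into normal or even disjunctive programs preserves entailment.

## 5 Programs with Function Symbols

We identify ground rules and literals with numbers and use the lightface analytical hierarchy (Rogers 1967, Chapter 16). Completeness refers to computable many-one reductions. A $\Sigma^1_3$ formula can be effectively put in the form $\exists X\forall Y\psi$, where $X,Y\subseteq\mathbb N$ and $\psi$ is $\Sigma^1_1$. We also use the fact that every recursively enumerable relation is defined, effectively, by the least model of a finite Horn program over $0$ and $s$ (Šebelík and Štěpánek 1982).

**Proposition 2.** *The relation "$S$ is an answer set of the first-order PLP $\mathcal P$" is $\Sigma^1_3$.*

*Proof.* The relation "$S$ is an answer set of $Q$" is arithmetical in $S$ and $Q$. So dispensability is the conjunction of a $\Sigma^1_1$ and a $\Pi^1_1$ condition, and being active is $\Sigma^1_2$. Being eliminable and being final are then $\Pi^1_2$.

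Code a chain by a single set, repeating the last term if the chain is finite. Since $\Pi^1_2$ is closed under conjunction, disjunction and number quantifiers, being a reduct chain is $\Pi^1_2$. Now $S$ is an answer set iff there is a reduct chain whose intersection has $S$ as an answer set. ∎

The next lemma is the form we need of the known $\Sigma^1_1$ expressiveness of stable models (Marek et al. 1994; Schlipf 1995).

**Lemma 3.** *From a $\Pi^1_1$ definition of a family $\mathcal F$ of subsets of $\mathbb N\times\mathbb N$, one can compute a finite tester $T$ with $\mathcal F(T)=\mathcal F$.*

*Proof.* Let $i_0,i_1,\dots$ be a computable enumeration of $\mathbb N\times\mathbb N$, and identify $R$ with its characteristic function. Code finite sequences of pairs by numbers, with $0$ coding the empty sequence. By Kleene's normal form, there is a recursive set $bad$ such that $R\notin\mathcal F$ iff, for some $\gamma:\mathbb N\to\mathbb N$, none of the sequences $\langle(R(i_k),\gamma(k))\rangle_{k<n}$ has its code in $bad$.

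Take Horn programs defining $bad$, the relation $idx(k,x,y)$ meaning $i_k=(x,y)$, and the relation $app(c,b,v,c')$ meaning that $c'$ codes the sequence $c$ extended by $(b,v)$. Add the rules

> $val(k,v)\leftarrow not\ val'(k,v)$,  $\quad val'(k,v)\leftarrow not\ val(k,v)$,
>
> $has(k)\leftarrow val(k,v)$,  $\quad\leftarrow not\ has(k)$,  $\quad seq(0,0)\leftarrow$,
>
> $seq(s(k),c')\leftarrow seq(k,c),\ idx(k,x,y),\ out(x,y),\ val(k,v),\ app(c,1,v,c')$,
>
> $seq(s(k),c')\leftarrow seq(k,c),\ idx(k,x,y),\ not\ out(x,y),\ val(k,v),\ app(c,0,v,c')$,
>
> $\leftarrow seq(k,c),\ bad(c)$.

Given the facts for $R$, the answer sets correspond to the total relations $val$ such that every function contained in $val$ is a witness $\gamma$. Such a relation exists iff a witness exists. ∎

**Theorem 3.** *For first-order PLPs, entailment and having at most one answer set are $\Pi^1_3$-complete. Both remain hard for normal programs with a single preference, exactly two underlying answer sets, both recursive, and reduct chains of at most two steps.*

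*Proof.* Membership follows from Proposition 2. For hardness, let $\Phi=\exists X\forall Y\psi$ with $\psi$ in $\Sigma^1_1$. The family $\mathcal F_\psi$ is $\Pi^1_1$, because the form of a set $R$ is arithmetical in $R$, and $X$ and $Y$ can be read off from it. Lemma 3 supplies a tester. By Lemma 2, $m_0$ is entailed iff the answer set is unique iff $\Phi$ is false. The sets $\widehat M_0$ and $\widehat M_1$ are recursive, and do not even depend on $\Phi$. ∎

**Corollary 1.** *There is a first-order PLP with a single preference, for which ZFC proves the following: the underlying program has exactly two answer sets, and the PLP has a unique answer set if and only if every subset of $\mathbb N$ is constructible. If ZFC is consistent, it therefore does not decide whether the answer set is unique.*

*Proof.* Provably in ZFC, "$X$ is constructible" is $\Sigma^1_2$ (Jech 2003, Chapter 25). So "some $X\subseteq\mathbb N$ is not constructible" is a $\Sigma^1_3$ sentence $\Phi$. Apply the construction of Theorem 3, whose correctness proof takes place in ZFC. The sentence $\Phi$ is false in Gödel's model $L$, and true after a Cohen real is added. ∎

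This is stronger than the independence that Gödel's incompleteness theorem gives for ordinary programs. Uniqueness of the answer set of an ordinary program is a conjunction of a $\Sigma^1_1$ and a $\Pi^1_1$ statement, so it has the same truth value in all transitive models of ZFC. Here its truth value can differ between a model and a forcing extension, which agree on all of arithmetic and on the two candidate answer sets.

By using infinite chains as in Example 2, we obtain an exact description of what PLPs can define. Say that $\mathcal P$ *defines* the class of all sets $\{n\mid u(n)\in S\}$, where $S$ ranges over its answer sets and $u$ is a fixed unary predicate.

**Theorem 4 (Definability Theorem).** *A class $\mathcal A$ of subsets of $\mathbb N$ is defined by a first-order PLP if and only if it is $\Sigma^1_3$. The PLP can be computed from a $\Sigma^1_3$ definition of $\mathcal A$, and can be chosen normal, with a single preference, and such that its underlying program has an answer set.*

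*Proof.* One direction follows from Proposition 2. For the other, let $U\in\mathcal A$ iff $\exists X\forall Y\psi(U,X,Y)$, with $\psi$ in $\Sigma^1_1$. Put $R_{U,X}=[X]_0\cup[U]_2$. Let $\mathcal F$ consist of $\emptyset$, all sets $R_{U,X}$, and all sets
$$R_{U,X}\cup[Y]_1\cup(\{6\}\times E)\qquad\text{with }\psi(U,X,Y)\text{ false and }E\subseteq\mathbb N.\tag{1}$$
This family is $\Pi^1_1$, so Lemma 3 gives a tester $T$ for it. Let $G$ be the generator

> $u(y)\leftarrow not\ u'(y)$,  $\quad u'(y)\leftarrow not\ u(y)$,
>
> $d(j,y)\leftarrow\ \ (j=0,1,2,3)$,  $\quad d(4,y)\leftarrow u(y)$,  $\quad d(5,y)\leftarrow u'(y)$,
>
> $d(6,y)\leftarrow not\ d'(y)$,  $\quad d'(y)\leftarrow not\ d(6,y)$,
>
> $later(y)\leftarrow d(6,y)$,  $\quad later(y)\leftarrow later(s(y))$,  $\quad fin\leftarrow not\ later(y)$,  $\quad\leftarrow not\ fin$.

It has one answer set $M_{U,E}$ for each $U\subseteq\mathbb N$ and each *finite* $E\subseteq\mathbb N$. In this answer set $u$ holds exactly on $U$, and
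$$D(M_{U,E})=C_0\cup C_1\cup[U]_2\cup(\{6\}\times E).$$
The admissible sets are therefore $\emptyset$, the sets $R_{U,X}$, and the sets (1) with $E$ finite. Give $\Pi(G,T)$ the basic ordering and apply Theorem 1.

The maximal admissible sets are the $R_{U,X}$ such that $\psi(U,X,Y)$ holds for all $Y$. By Lemma 1, the answer sets of such a reduct $\Pi_{R_{U,X}}$ are the sets $\widehat M_{U,E}$ with $E$ finite. So the finite chains contribute exactly the members of $\mathcal A$.

From its second step on, an infinite chain runs through sets (1) with $U,X,Y$ fixed and $E$ strictly increasing. Their union $R$ has the form (1) with $E$ infinite. Thus $R\in\mathcal F$, but $R$ is contained in no $D(M)$. By Lemma 1, the reduct $\Pi_R$ has no answer set. So the infinite chains contribute nothing. ∎

**Corollary 2.** *Deciding whether a first-order PLP has an answer set is $\Sigma^1_3$-complete, even when its underlying program is known to have one.*

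*Proof.* Membership follows from Proposition 2. For a $\Sigma^1_3$ sentence $\Phi$, apply Theorem 4 to $\{U\mid\Phi\}$. ∎

## 6 Programs without Odd Cycles

Our testers contain constraints, which are odd cycles through negation. We now determine what happens without such cycles.

**Definition 4.** The *dependency graph* of a normal program has the predicates as vertices. It has an edge from each body predicate of a rule to the head predicate, and the edge is negative if the occurrence is under *not*. The program is *call-consistent* if every cycle has an even number of negative edges.

Fix a call-consistent $\Pi$. List the strongly connected components of its graph so that no edge leads to an earlier component. Each component divides into two *sides*, one possibly empty, according to the parity of the number of negative edges on a path from a fixed vertex. Within a component, positive edges stay on one side and negative edges cross. We identify a side with its set of ground atoms, and say that a rule is *on* the side containing its head.

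Consider a component with sides $A$ and $B$. Let $H$ be the set of atoms of the earlier components, and fix $V\subseteq H$ and a ground subprogram $Q\subseteq\Pi$. For $Y\subseteq B$, let $\alpha_Q(Y)$ be the least $X\subseteq A$ that contains the head of every rule $r\in Q$ on $A$ with
$$pos(r)\subseteq V\cup X\quad\text{and}\quad neg(r)\cap(V\cup Y)=\emptyset.$$
Define $\beta_Q(X)\subseteq B$ symmetrically. By the Splitting Set Theorem, $S$ is an answer set of $Q$ iff, for every component and with $V=S\cap H$,
$$S\cap A=\alpha_Q(S\cap B)\quad\text{and}\quad S\cap B=\beta_Q(S\cap A).\tag{2}$$

Both maps reverse inclusion, so $\beta_Q\alpha_Q$ is monotone and has a fixed point. Hence every solution of (2) on an initial segment of the components extends to an answer set. In particular, *every $Q\subseteq\Pi$ has an answer set*. This argument is standard (Kunen 1989; Fages 1994). The next lemma is a variant of Turner's (1993) monotonicity theorem for signed programs.

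**Lemma 4.** *Let $A,B$ be the sides of a component, and let $Q_1,Q_2\subseteq\Pi$ have the same rules on all earlier components. Suppose that every rule of $Q_2$ on $A$ belongs to $Q_1$, and every rule of $Q_1$ on $B$ belongs to $Q_2$. If $Q_1$ defeats a rule $r\in\Pi$ on $A$, then so does $Q_2$.*

*Proof.* Let $S_2$ be an answer set of $Q_2$. Put $V=S_2\cap H$ and $Y_2=S_2\cap B$, and write $\alpha_i,\beta_i$ for the maps of $Q_i$. The hypotheses give $\alpha_2\subseteq\alpha_1$ and $\beta_1\subseteq\beta_2$ pointwise. Therefore
$$\beta_1\alpha_1(Y_2)\subseteq\beta_1\alpha_2(Y_2)\subseteq\beta_2\alpha_2(Y_2)=Y_2.$$
By the Knaster–Tarski theorem, $\beta_1\alpha_1$ has a fixed point $Y_1\subseteq Y_2$. Extend $V\cup\alpha_1(Y_1)\cup Y_1$ to an answer set $S_1$ of $Q_1$. This answer set defeats $r$. Since $neg(r)\subseteq H\cup B$ and $S_1\cap(H\cup B)\subseteq S_2$, so does $S_2$. ∎

For a set $P$ of rules, let $P_A$ denote the set of its rules on side $A$.

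**Lemma 5.** *Let $P\subseteq Q\subseteq\Pi$. The following are equivalent.*

1. *No subset of $P$ is dispensable in $Q$.*
2. *For every side $A$, there is a well-ordering $\preceq$ of $P_A$ such that, for each $r\in P_A$, the program $Q-\{r'\in P_A\mid r\preceq r'\}$ has an answer set that does not defeat $r$.*

*Proof.* $(1\Rightarrow2)$ We list $P_A$ by transfinite recursion. Suppose that the set $R$ of rules not yet listed is non-empty. It is not dispensable, and $Q-R$ has an answer set. So some answer set of $Q-R$ fails to defeat some $r\in R$. List $r$ next.

$(2\Rightarrow1)$ Suppose that $R\subseteq P$ is dispensable. Take the first component on which $R$ has a rule, and a side $A$ of it with $R_A\neq\emptyset$. Let $r$ be the $\preceq$-least rule of $R_A$, and put $R'=\{r'\in P_A\mid r\preceq r'\}$. Then $R_A\subseteq R'$, so $Q_1=Q-R$ and $Q_2=Q-R'$ satisfy the hypotheses of Lemma 4. Since $Q_1$ defeats $r$, so does $Q_2$. This contradicts 2. ∎

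**Theorem 5.** *Consider PLPs whose underlying program is normal and call-consistent.*

1. *In the propositional case, answer set checking is $\Sigma^p_2$-complete. Entailment, uniqueness of the answer set, and uniqueness of the reduct are $\Pi^p_2$-complete.*
2. *In the first-order case, entailment and uniqueness of the answer set are $\Pi^1_2$-complete.*

*Proof. Membership.* Every subprogram has an answer set. So every such PLP has an answer set, and dispensability is in coNP, respectively $\Pi^1_1$.

Apply Lemma 5 to $P=\{r'\in Q\mid r<r'\}$. It shows that "$r$ is not active in $Q$" is witnessed by an ordering for each side and one answer set for each rule of $P$. In the propositional case this condition is in NP. In the first-order case it is $\Sigma^1_2$, since being a well-ordering is $\Pi^1_1$.

Hence being a reduct chain is in $\Sigma^p_2$, respectively $\Sigma^1_2$. The upper bounds follow as in Theorem 2 and Proposition 2.

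*Hardness.* Let $\Phi=\exists X\forall Z\,\theta(X,Z)$, with $X,Z\subseteq K$. In case 1, $K$ is finite and non-empty, $\theta$ is a Boolean formula, and each ground atom below is treated as a separate predicate. In case 2, $K=\mathbb N$ and $\theta$ is arithmetical. Deciding such sentences is $\Sigma^p_2$-complete and $\Sigma^1_2$-complete, respectively.

The *lower part* of $\Pi$ has the following rules, for $j\in\{0,1\}$ and $k\in K$:

> $N_0: top\leftarrow$,  $\quad N_1: top'\leftarrow$,
>
> $c_{jk}: u_j(k)\leftarrow not\ v_j(k)$,  $\quad v_j(k)\leftarrow not\ u_j(k)$,
>
> $e: none\leftarrow not\ all$,  $\quad all\leftarrow v_j(k),\ not\ none$,  $\quad v_j(k)\leftarrow all$,
>
> $both\leftarrow v_0(k),\ v_1(k)$,  $\quad gap\leftarrow not\ v_0(k),\ not\ v_1(k)$,
>
> $z(k)\leftarrow not\ z'(k),\ not\ both$,  $\quad z'(k)\leftarrow not\ z(k),\ not\ both$,
>
> $ok\leftarrow both$,  $\quad ok\leftarrow sat,\ not\ gap$.

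It also has stratified rules that derive $sat$ iff $\theta(\{k\mid v_1(k)\},\{k\mid z(k)\})$ holds. These are built by induction on $\theta$, with one new predicate for each subformula. In case 2 they use Horn definitions of addition and multiplication.

The *upper part* is

> $t: a\leftarrow not\ b$,  $\quad h: b'\leftarrow not\ a'$,  $\quad a'\leftarrow a,\ both$,  $\quad b\leftarrow b',\ ok$.

The program is call-consistent. The only components with an internal negative edge have the sides $\{v_0,v_1,all\}$ and $\{u_0,u_1,none\}$, the sides $\{z\}$ and $\{z'\}$, and the sides $\{a,a'\}$ and $\{b,b'\}$. In case 1 the arguments are to be filled in. The ordering is the transitive closure of
$$N_0<c_{jk},\qquad c_{jk}<e,\qquad c_{jk}<h,\qquad N_1<t<h.$$

Consider a subprogram that lacks the rules $c_{jk}$ with $(j,k)\in J$, and possibly some of $e,t,h$. For an answer set, let $V$ be the set of pairs $(j,k)$ for which $v_j(k)$ holds. Every answer set of the lower part extends to one of the whole subprogram. The possible sets $V$ are as follows.

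- If $e$ is present, $V$ can be any superset of $J$.
- If $e$ is absent and $J\neq\emptyset$, then $all$ holds and $V=\{0,1\}\times K$.
- If $e$ is absent and $J=\emptyset$, there is an answer set with $V=\emptyset$, in which $all$ is false.

The set $\{k\mid z(k)\}$ is arbitrary when $both$ is false, and $z,z'$ are empty when $both$ is true.

It follows that every non-empty set of remaining rules $c_{jk}$ is dispensable. The rule $e$ can be deleted only if $J\neq\emptyset$ afterwards, and if $e$ is present then $\{e\}$ is dispensable iff $J\neq\emptyset$.

Call a term of a reduct chain *clashing* if $e$ is absent or $J$ contains $(0,k)$ and $(1,k)$ for some $k$. Put
$$J_X=(\{1\}\times X)\cup(\{0\}\times(K-X)).$$
Then $both$ holds in all answer sets iff the program is clashing. Also, $ok$ holds in all answer sets iff the program is clashing or $J=J_X$ for some $X$ with $\forall Z\,\theta(X,Z)$. To see the latter for a program that is not clashing, note that $V=J$ is possible and makes $both$ false, while any $V\supsetneq J_X$ makes $both$ true.

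Now consider the upper part. If $t$ is absent, then $a$ and $a'$ are false, and $b$ holds iff $h$ is present and $ok$ holds. If $h$ is absent, then $b$ is false, and $a'$ holds iff $t$ is present and $both$ holds. So $t$ and $h$ are never both deleted. While both are present, $\{h\}$ is dispensable iff the program is clashing, and $\{t\}$ is dispensable iff $ok$ holds in all answer sets.

By condition (a), the only set containing $t$ that can be eliminable is $\{t\}$. By condition (b), it is not eliminable when $\{h\}$ is dispensable. Therefore:

> (‡) $t$ can be deleted exactly when $t$ and $h$ are present, the program is not clashing, and $J=J_X$ for some $X$ with $\forall Z\,\theta(X,Z)$.

No subset of $\{e,h\}$ is dispensable in $\Pi$, because of the answer sets with $V=\emptyset$. So no $c_{jk}$ is active in $\Pi$. Any non-empty set of these rules can be deleted first, and every first step makes $J$ non-empty.

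A subprogram lacking just $e$, $h$ and a non-empty set of rules $c_{jk}$ has exactly one answer set $S_a$. It contains $a$ and does not depend on $J$. Deleting all $c_{jk}$, then $e$, then $h$ is a reduct chain, so $S_a$ is always an answer set of the PLP.

Suppose that $\Phi$ is false. By (‡), $t$ is never deleted. After the first step, $\{e\}$ is dispensable if $e$ is present, and $\{h\}$ is dispensable if $e$ is absent and $h$ is present. As long as $e$ or $h$ remains, the program is thus not final and every remaining $c_{jk}$ is active, so the next step deletes $e$ or $h$. Both are gone after at most three steps. Hence $S_a$ is the only answer set. In case 1 a final program contains no $c_{jk}$, so the reduct is unique as well.

Suppose that $\forall Z\,\theta(X,Z)$ holds for some $X$. Delete the $c_{jk}$ with $(j,k)\in J_X$, then $t$, then $e$, and then the remaining $c_{jk}$. This is a reduct chain. Its reduct has exactly one answer set $S_b$, which omits $a$ and does not depend on $X$. In case 1, $S_b$ can be computed in polynomial time, since it extends $V=\{0,1\}\times K$ by a stratified evaluation.

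Thus $\Phi$ is true iff $S_b$ is an answer set, iff $a$ is not entailed, iff the answer set is not unique. In case 1 this is also equivalent to the reduct not being unique. ∎

By Shoenfield's theorem, $\Pi^1_2$ statements have the same truth value in the universe, in $L$, and in every forcing extension (Jech 2003, Chapter 25). So the effect in Corollary 1 cannot occur for normal programs without odd cycles.

## 7 Conclusion

We have determined the power of rule elimination in prioritized logic programs. It raises entailment by two levels, in both the polynomial and the analytical hierarchy, and by one level for call-consistent normal programs. The general lower bounds need only one fact that is preferred to some other rules, and an underlying program with two answer sets. The difficulty of choosing between those two answer sets comes entirely from the answer sets of subprograms.

This sets the semantics apart from other treatments of preference. The approach of Delgrande et al. (2003) compiles priorities into ordinary programs and stays within NP. The ordered programs of Van Nieuwenborgh and Vermeir (2006) reach $\Sigma^p_2$. The third level is known to arise when the underlying formalism is already at the second, as for preferences over disjunctive programs (see Buccafurri et al. 2002) and lexicographic default logic (Rintanen 1998). Obtaining it by optimizing under inclusion over a family that is itself hard to recognize is familiar from abduction (Eiter and Gottlob 1995b). Theorem 1 shows that the defeat test alone supplies such families.

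Theorem 2 shows that the bounds reported for updates by Zhang (2001) do not extend to arbitrary PLPs unless the polynomial hierarchy collapses. We make no claim about the special PLPs that arise from update specifications. Theorem 4 and Corollary 2 are counterparts, two levels higher, of the descriptions of stable models by recursive trees due to Marek et al. (1994) and Cenzer et al. (2013).

Our upper bounds, and Theorems 4 and 5, concern Definition 2 as stated, where any eliminable set may be deleted and an infinite chain stops at its intersection. The lower bounds that rest on Lemma 2, including Theorem 3 and Corollary 1, do not depend on either convention. It would be interesting to know how long the shortest chain to a final program can be if elimination is continued into the transfinite.
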